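\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator*{\avg}{avg}

\title{Benchmarking Missing Covariates:\\ Sharp Guarantees for Two Levels and Failure for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When treatment effects from a study are used in a population with additional covariates, the influence of the new covariates can be benchmarked by holding out some of the old ones. We ask what such a benchmark guarantees when the study's $k$ covariates and the $n$ new ones are drawn at random from a common pool, leaving $r$ unrecorded. We place no restriction on the dependence among covariates or on the form of the effect. For binary covariates and fixed $r,n\ge1$, if the benchmark averages at most $b$ over the draw, then the largest possible average heterogeneity due to the new covariates has order exactly $b^{r/(r+2n)}+k^{-r/2}$. For covariates with three levels there is no such guarantee: every study can have benchmark zero while the missing heterogeneity stays bounded away from zero as $k$ grows. The positive result follows from a new $L^1$ interpolation inequality on the discrete cube, and the negative result from a sparse random code.
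\end{abstract}

\section{Introduction}

A hospital adopting a treatment usually knows things about its patients that the original trial did not record. Yamin, Sharma, Kennedy and Wilder \cite{yamin} bound the conditional average treatment effect (CATE) given the trial's covariates $V$ and such additional discrete covariates $W$. Their narrower bounds need a parameter $\delta$ that limits how far $W$ can move the CATE. To choose it, they remove from $V$ as many variables as $W$ contains, measure the change in the CATE, and average over all ways of doing so. In their experiments, where $W$ consists of binary variables, the result is within about 10\% of the truth. We ask whether this agreement reflects a general guarantee: must a small benchmark mean that the missing covariates matter little?

Some comparability of $V$ and $W$ is needed. We grant it in a strong form, by drawing both at random from one pool. This does not settle the question. The benchmark measures the value of the last $n$ covariates out of $k$, whereas we need the value of the next $n$. Interactions and dependence among covariates can make these very different.

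Our results determine when the first quantity controls the second. First, for binary covariates we find the worst case up to constants. There is no control if $V$ and $W$ exhaust the pool, but one covariate that nobody records is enough to give a cube-root bound when $n=1$. The exponent tends to one as more covariates go unrecorded. Second, we give an explicit inequality, which for large $k$ and $r$ is linear in the benchmark up to logarithms. Third, we show that for every fixed $r$ the guarantee fails as soon as covariates have three levels. In that case no other use of the observed data can detect the missing heterogeneity either.

\medskip\noindent\textbf{Additional related work: }
Benchmarking has a long history in sensitivity analysis for confounding \cite{imbens,hosman}. Cinelli and Hazlett \cite{cinelli} show that informal benchmarks can mislead in linear regression. McClean, Branson and Kennedy \cite{mcclean} assume that unmeasured confounding is at most a multiple of measured confounding and develop inference under that assumption. Random selection of covariates is due to Altonji, Elder and Taber \cite{altonji}. The closest statistical work is by Diegert, Masten and Poirier \cite{diegert}, whose fixed-size design we adapt. They study limits of sensitivity parameters for linear regression under conditions on the covariance matrix. Our results concern nonparametric conditional effects and require no such conditions.

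The closest mathematical work concerns secret sharing. Shamir's scheme \cite{shamir} gives variables of which any $k$ say nothing about a bit and any $k+1$ determine it. Bogdanov, Guo and Komargodski \cite{bgk} prove that this needs at least $k+2$ levels when there are at least $k+2$ variables. In our setting, their theorem excludes only the case where the missing covariate reveals the effect perfectly. Theorem~\ref{thm:three} shows that nearly perfect revelation is possible with a number of levels independent of $k$. For bits, \cite{bmtw,will21,will26} bound the distance between larger marginals of two distributions whose smaller marginals agree exactly or approximately. Those bounds require permutation-invariant distributions. We allow arbitrary distributions and average over the marginals.

\section{Problem Setup}

Each individual has potential outcomes $Y^0,Y^1\in[0,1]$, with effect $\Delta=Y^1-Y^0$. Each also has baseline covariates $U$, which are always recorded and may be continuous, and a pool of covariates $X=(X_1,\dots,X_d)$ with at most $q$ levels each. A \emph{population} is any joint law of these variables. For $S\subseteq[d]$ write
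\[
\tau_S=\E[\Delta\mid U,X_S].
\]
The study records $V=(U,X_S)$, and the target also records $W=X_I$. Here $S$ and $I$ are disjoint, $|S|=k$, $|I|=n$, and $1\le n\le k$. The other $r=d-k-n$ covariates are recorded by neither. Thus $\tau_S$ is the restricted CATE of \cite{yamin}, and $\tau_{S\cup I}$ is the fully conditional CATE. Expectations refer to the target population. We take as given that the study identifies $\tau_S$, and we ignore sampling error.

The \emph{missing heterogeneity} and the \emph{benchmark} are
\[
T(S,I)=\E|\tau_{S\cup I}-\tau_S|,\qquad
B(S)=\avg_{H\subseteq S,\ |H|=n}\E|\tau_S-\tau_{S\setminus H}|,
\]
where $\avg$ denotes a uniform average. Both lie in $[0,1]$, since each difference has second moment at most $\E\Delta^2$. The quantity $B(S)$ is the benchmark of \cite{yamin}, averaged over individuals and with only pool covariates held out.

We draw the \emph{design} $(S,I)$ uniformly among disjoint pairs of the given sizes, independently of the individual. Let $T$ and $B$ be the averages of $T(S,I)$ and $B(S)$ over this draw. Our object is
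\[
\omega_q(b)=\sup\{T:\ B\le b\},\qquad b\in[0,1],
\]
where the supremum is over all populations with the given $k,n,r,q$. It is the best bound on $T$ that follows from $B\le b$. Symmetry shows only that $T$ equals the average benchmark of a larger study, with $k+n$ covariates.

\section{Methodology}

All proofs are in the Appendix.

\subsection{Sharp bounds for binary covariates}

\begin{theorem}\label{thm:sharp}
If $r=0$, then $\omega_2(0)=1$. If $r\ge1$, there are constants $c,C>0$ depending only on $r$ and $n$ such that, for all $k\ge n$ and $b\in[0,1]$,
\[
c\left(b^{\frac{r}{r+2n}}+k^{-r/2}\right)\le\omega_2(b)\le C\left(b^{\frac{r}{r+2n}}+k^{-r/2}\right).
\]
\end{theorem}

Unrecorded covariates help because they could have been drawn. A population that fools the benchmark must hide the effect from most sets of $k$ covariates and reveal it to many sets of $k+n$. When $r=0$ there is only one set of the second kind. When $r\ge1$ there are many overlapping ones, and all of them must be marginals of a single law.

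The upper bound comes from the following explicit inequality, which also covers growing $r$. Let $K_n=1+16(n-1)9^{n-1}$, so that $K_1=1$ and $K_n\ge n$.

\begin{theorem}\label{thm:explicit}
For every population with $q=2$ and all integers $1\le s\le r$ and $1\le j\le k/K_n$,
\begin{equation}\label{eq:explicit}
T\le 12\left(\frac{64s}{j}\right)^{s/2}+20(s+n)(K_nj)^n\,B .
\end{equation}
Moreover, there is a constant $C_n$ depending only on $n$ such that, for all $k\ge n$, $r\ge0$ and $b\in(0,1]$,
\begin{equation}\label{eq:log}
\frac b7\le\omega_2(b)\le C_n\,b\log^{n+1}(2/b)+24\cdot2^{-\min\{r,\;k/(256K_n)\}}.
\end{equation}
\end{theorem}

\subsection{An interpolation inequality}

On $\{\pm1\}^d$, norms refer to the uniform probability measure. Let $\chi_F(x)=\prod_{i\in F}x_i$, and let $\Pi_F$ average over the coordinates in $F$. The mixed discrete derivative is $D_Fg=\Pi_F(\chi_Fg)$. It sends $\chi_G$ to $\chi_{G\setminus F}$ if $F\subseteq G$, and to zero otherwise. Put
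\[
a_t(g)=\avg_{|F|=t}\|D_Fg\|_1 .
\]

For a function $\sigma$ on a finite product set, let $\sigma_G$ be its sum over the coordinates outside $G$, and let $|\cdot|_1$ denote the sum of absolute values. On the cube, multiplication by $\chi_{[d]}$ turns marginals into derivatives, a standard device for dual polynomials (see \cite{bmtw}). Indeed, if $g=2^d\chi_{[d]}\sigma$, then $D_Fg=2^{d-|F|}\chi_{F^c}\sigma_{F^c}$, so
\begin{equation}\label{eq:twist}
\|D_Fg\|_1=|\sigma_{F^c}|_1 .
\end{equation}
After a suitable centering, $T$ corresponds to derivatives of order $r$, and $B$ controls those of order $r+n$. Bounded outcomes control order zero. We therefore need to bound an intermediate derivative by a lower and a higher one, as in the classical Landau--Kolmogorov inequality.

\begin{theorem}\label{thm:interp}
Let $s,n,j\ge1$ be integers with $K_nj\le d-s$. Every $g:\{\pm1\}^d\to\mathbb R$ satisfies
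\[
a_s(g)\le 6\cdot8^s\binom{s+j}{s}^{-1/2}a_0(g)+9\binom{K_nj}{n}a_{s+n}(g).
\]
\end{theorem}

The $L^1$ norm is the source of the difficulty. Our $g$ contains the covariate density as a factor, so its $L^2$ norm can be exponentially large in $d$ and Parseval's identity is of little use. We instead construct a bounded test function. A random half of the coordinates is used to detect where a certain polynomial is large, and derivatives are taken only in the other half.

\subsection{Covariates with three levels}

\begin{theorem}\label{thm:three}
Let $c_r=21^{-r}/16$. For all $k\ge n\ge1$, $r\ge0$ and integers $L\ge1$, there is a population with $q=3^L$, binary outcomes and no baseline covariates such that:
\begin{enumerate}
\item $(Y^0,Y^1)$ is independent of $X_S$ for every $S$ of size $k$, so that every $B(S)$ is zero;
\item $T\ge\max\{c_r,\ 1-(1-c_r^2)^{L/2}\}$.
\end{enumerate}
In particular, $\omega_3(0)\ge c_r$ for every $k$.
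\end{theorem}

Together with Theorem~\ref{thm:sharp}, this gives a complete classification for fixed $n\ge1$, $r\ge0$ and $q\ge2$:
\[
\lim_{b\downarrow0}\ \limsup_{k\to\infty}\ \omega_q(b)=0
\quad\Longleftrightarrow\quad q=2\ \text{ and }\ r\ge1 .
\]

Changing the benchmark cannot repair the failure. In the population of Theorem~\ref{thm:three}, make the potential outcomes independent of the whole pool while keeping both marginal laws. Then $T=0$, yet the law of every randomized study with $k$ covariates is unchanged, and so is the law of the target's covariates.

\subsection{Consequences for the sensitivity model}

The sensitivity model of \cite{yamin} assumes $|\tau_{S\cup I}-\tau_S|\le\delta$. By Markov's inequality, $\delta=\omega_q(B)/\alpha$ makes this hold with probability at least $1-\alpha$ over the design and the individual. The bound also limits the cost of ignoring $W$ when assigning treatment. The best rule using $(V,W)$ improves on the best rule using $V$ by
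\[
\E\tau_{S\cup I}^+-\E\tau_S^+=\tfrac12\left(\E|\tau_{S\cup I}|-\E|\tau_S|\right)\le\tfrac12T(S,I),
\]
which averages at most $\omega_q(B)/2$.

These statements use the design average $B$. One study supplies the unbiased estimate $B(S)$, and the next result shows that this cannot simply be substituted for $B$.

\begin{proposition}\label{prop:single}
For all $k\ge n\ge1$ and $r\ge0$, there is a population with $q=2$ in which $B(S)=0$ and $T(S,I)=1$ for at least one seventh of the designs.
\end{proposition}

\section{Examples}

We describe the populations behind the lower bounds, taking $r=n=1$.

\medskip\noindent\textbf{Two blocks: }
Split a binary pool into two equal blocks. Let $X$ be uniform subject to the blocks having the same parity, and let $\Delta$ be that parity. The effect is known if some block is fully recorded, and is a fair sign otherwise. Counting gives $T=d/(2(d-1))$ and $B=T/2$.

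\medskip\noindent\textbf{Many blocks: }
With $M$ blocks, take $g$ in \eqref{eq:twist} to be the sum of the block parities divided by $\sqrt M$. Omitting one covariate always leaves one term, so $T$ has order $M^{-1/2}$. Omitting two leaves a term only if they lie in the same block, so $B=O(M^{-3/2})$. This attains the cube root in Theorem~\ref{thm:sharp}.

\medskip\noindent\textbf{Three levels: }
Let $w$ be the Hamming distance from $x\in\{0,1,2\}^d$ to a fixed center. For any $R$, the function $(-1/2)^w(w-R)$ survives summation over one coordinate and vanishes after summation over two. We add copies of it with random signs, at centers so sparse that the nearest one is typically at distance $R\approx0.4d$. The contributions of distant centers largely cancel. The centers that matter have $w-R=O(1)$, so the sum is only a constant factor larger than its marginals. The construction needs the decay of $(-1/2)^w$. With two levels the corresponding factor is $(-1)^w$, which does not decay.

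\section{Discussion}

Random selection of covariates does not by itself justify benchmarking. For a fixed number of unrecorded covariates, a distribution-free guarantee exists exactly when that number is positive and the pool is binary. Coding a three-level variable by indicators does not avoid the problem, since those indicators are recorded together rather than drawn separately.

The results have limits. They concern population quantities averaged over designs, and their constants are too conservative for choosing $\delta$ in a small trial. The extremal populations have interactions of very high order, which an analyst may have good reason to exclude. Two questions remain open: whether the logarithms in \eqref{eq:log} are needed, and how $\omega_q$ behaves for fixed $q\ge3$ when $r$ grows with $k$.

\section{Appendix}

\subsection{Standard facts}

We use two facts about the uniform cube.

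\medskip\noindent\textbf{Moment comparison.} A polynomial $P$ of degree at most $t$ satisfies
\begin{equation}\label{eq:bonami}
\|P\|_2\le3^t\|P\|_1 .
\end{equation}
This follows from Bonami's inequality $\|P\|_4\le3^{t/2}\|P\|_2$ \cite[Chapter 9]{odonnell} and H\"older's inequality $\|P\|_2^3\le\|P\|_1\|P\|_4^2$.

\medskip\noindent\textbf{Concentration.} Write $h^{(i)}$ for $h$ evaluated with coordinate $i$ flipped. If $\sum_i(h-h^{(i)})^2\le v$ everywhere, then
\begin{equation}\label{eq:herbst}
\E e^{\lambda(h-\E h)}\le e^{\lambda^2v/8}\qquad\text{for all real }\lambda .
\end{equation}
To check the constant, start from the logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le\frac12\E\sum_i(f-f^{(i)})^2$. With $(e^{a/2}-e^{b/2})^2\le(a-b)^2(e^a+e^b)/8$, it gives $\operatorname{Ent}(e^{\lambda h})\le(\lambda^2v/8)\E e^{\lambda h}$. Herbst's argument then gives \eqref{eq:herbst} \cite[Chapter 5]{blm}.

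\subsection{Proof of Theorem \ref{thm:interp}}

The first lemma says that derivatives which are nearly constant must be small on average.

\begin{lemma}\label{lem:const}
Let $1\le s\le m$ and $g:\{\pm1\}^m\to\mathbb R$. Put $\hat g(F)=\E D_Fg$ and $e_F=\|D_Fg-\hat g(F)\|_1$. Then
\[
a_s(g)\le3\cdot8^s\binom ms^{-1/2}\|g\|_1+2\avg_{|F|=s}e_F .
\]
\end{lemma}

\begin{proof}
Choose signs $c_F\in\{\pm1\}$ with $c_F\hat g(F)=|\hat g(F)|$. For $z\in\mathbb R^m$ define
\[
Q(z)=\sum_{|F|=s}c_F\prod_{i\in F}z_i,\qquad
N(z)=\Big(\sum_{G\subseteq[m]}(\partial_GQ(z))^2\Big)^{1/2},
\]
where $\partial_G$ is the mixed partial derivative. The term $G=\emptyset$ gives $N\ge|Q|$, and the terms with $|G|=s$ give $N>0$.

\emph{The test function.} For $x\in\{\pm1\}^m$ and $R\subseteq[m]$, let $x^R$ be $x$ with the coordinates outside $R$ set to zero. By orthogonality, $\E_xN(x^R)^2$ is the number of pairs $G\subseteq F$ with $|F|=s$ and $F\setminus G\subseteq R$. This is at most $2^s\binom ms$. Let $\theta^2=2^{s+1}\binom ms$. Then $\Pb_x(N(x^R)\le\theta)\ge1/2$, and we may define
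\[
u_R(x)=\frac{\mathbf 1\{N(x^R)\le\theta\}}{\Pb_x(N(x^R)\le\theta)},\qquad
\Phi(x)=\avg_{R\subseteq[m]}u_R(x)\,Q(x^{R^c}).
\]
The function $u_R$ depends only on the coordinates in $R$, has mean one, and lies in $[0,2]$. So for $F\subseteq R^c$,
\[
\E[g\chi_Fu_R]=\E[u_RD_Fg]=\hat g(F)+\E\big[(u_R-1)(D_Fg-\hat g(F))\big],
\]
and the last term has absolute value at most $e_F$. A given $F$ lies in $R^c$ with probability $2^{-s}$. Hence
\begin{equation}\label{eq:corr}
\E[g\Phi]\ge2^{-s}\sum_{|F|=s}\big(|\hat g(F)|-e_F\big).
\end{equation}

\emph{A uniform bound on $\Phi$.} Fix $x$ and regard $h(R)=\log N(x^R)$ as a function on the cube of subsets. Let $z=x^R$ and $z'=x^{R\triangle\{i\}}$. These differ by $\pm1$ in coordinate $i$ only. Since $Q$ is multilinear, the vectors $(\partial_GQ(z))_G$ and $(\partial_GQ(z'))_G$ are at Euclidean distance
\[
\eta_i=\Big(\sum_{G\ni i}(\partial_GQ(z))^2\Big)^{1/2}.
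\]
This does not depend on $z_i$, so
\[
|N(z')-N(z)|\le\eta_i\le\min\{N(z),N(z')\}.
\]
Thus $N(z')/N(z)\in[1/2,2]$, an interval on which $|\log t|\le\sqrt2\,|t-1|$. Also $\sum_i\eta_i^2\le sN(z)^2$, because $Q$ has degree $s$. It follows that
\[
\sum_i\big(h(R\triangle\{i\})-h(R)\big)^2\le2s .
\]
Applying \eqref{eq:herbst} with $\lambda=2$ and $\lambda=-2$ gives
\[
\avg_RN(x^R)^2\cdot\avg_RN(x^R)^{-2}\le e^{2s}.
\]
Now $u_R(x)\le2\theta/N(x^R)$ and $|Q(x^{R^c})|\le N(x^{R^c})$. Since $R^c$ has the same law as $R$, Cauchy--Schwarz gives $|\Phi(x)|\le2\theta e^s$.

Combining this with \eqref{eq:corr},
\[
\avg_{|F|=s}\big(|\hat g(F)|-e_F\big)\le2\sqrt2\,(2\sqrt2\,e)^s\binom ms^{-1/2}\|g\|_1 .
\]
The lemma follows from $2\sqrt2\,e<8$ and $\|D_Fg\|_1\le|\hat g(F)|+e_F$.
\end{proof}

The second lemma says that a function with small $n$th derivatives is nearly constant on small random subcubes.

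\begin{lemma}\label{lem:poincare}
Let $n,j\ge1$, $K_nj\le p$ and $f:\{\pm1\}^p\to\mathbb R$. Then
\[
\avg_{|J|=j}\|f-\Pi_Jf\|_1\le\frac14\|f\|_1+\frac94\binom{K_nj}{n}a_n(f).
\]
\end{lemma}

\begin{proof}
Fix $\Lambda\subseteq[p]$ of size $K_nj$. Write $f=\sum_{G\subseteq\Lambda}\beta_G\chi_G$, where the $\beta_G$ depend only on the coordinates outside $\Lambda$. Let $P$ be the sum of the terms with $|G|<n$.

Group the remaining terms by the set $H$ of the $n$ smallest elements of $G$. The group belonging to $H$ equals $\chi_H\Pi_{\{i\in\Lambda:\,i<\max H\}}D_Hf$. Averaging contracts $L^1$, so
\begin{equation}\label{eq:taylor}
\|f-P\|_1\le\sum_{H\subseteq\Lambda,\ |H|=n}\|D_Hf\|_1 .
\end{equation}

A uniform $j$-subset $J$ of $\Lambda$ meets a given $G$ with $|G|<n$ with probability at most $(n-1)/K_n$. Fix the coordinates outside $\Lambda$. On the resulting subcube, Cauchy--Schwarz, Parseval's identity and \eqref{eq:bonami} give
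\[
\avg_J\|P-\Pi_JP\|_1\le\sqrt{\frac{n-1}{K_n}}\,\|P\|_2
\le3^{n-1}\sqrt{\frac{n-1}{K_n}}\,\|P\|_1\le\frac14\|P\|_1 .
\]
Averaging over the outside coordinates and using the triangle inequality,
\[
\avg_{J\subseteq\Lambda,\ |J|=j}\|f-\Pi_Jf\|_1\le2\|f-P\|_1+\frac14\|P\|_1\le\frac14\|f\|_1+\frac94\|f-P\|_1 .
\]
Insert \eqref{eq:taylor} and average over $\Lambda$.
\end{proof}

To prove Theorem~\ref{thm:interp}, apply Lemma~\ref{lem:const} on every coordinate subcube of dimension $m=s+j$ and average. If the free coordinates are $F\cup J$, with $|F|=s$ and $|J|=j$, the mean of $D_Fg$ on the subcube is $\Pi_JD_Fg$. Therefore
\[
a_s(g)\le3\cdot8^s\binom{s+j}s^{-1/2}a_0(g)
+2\avg_{|F|=s}\ \avg_{J\subseteq F^c,\ |J|=j}\|D_Fg-\Pi_JD_Fg\|_1 .
\]
Apply Lemma~\ref{lem:poincare} to $D_Fg$ as a function of the $d-s$ coordinates outside $F$. The last term is then at most $\frac12a_s(g)+\frac92\binom{K_nj}na_{s+n}(g)$. Rearranging proves the theorem. \qed

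\subsection{Upper bounds in Theorems \ref{thm:sharp} and \ref{thm:explicit}}

We first prove \eqref{eq:explicit}. The design can be drawn by choosing a uniform subpool of size $k+n+s$ and then drawing $(S,I)$ inside it. Since \eqref{eq:explicit} is affine in $(T,B)$, it suffices to prove it within each subpool. So assume $d=k+n+s$.

\emph{Centering.} Let $\bar\tau=\avg_{|S|=k}\tau_S$, a function of $(U,X)$. We claim that
\begin{equation}\label{eq:center}
\avg_{|S|=k}\E|\tau_S-\bar\tau|\le\varepsilon:=2(s+n)B .
\end{equation}
Take first a uniform pair of $k$-sets $S,S'$ that differ by one swap. Let $G$ be a uniform $(k-n)$-subset of $S\cap S'$. By symmetry, $(G,S)$ and $(G,S')$ are both uniform nested pairs. The triangle inequality through $\tau_G$ shows that $\E|\tau_S-\tau_{S'}|$ averages at most $2B$.

Any two $k$-sets differ by at most $d-k=s+n$ swaps. Join two independent uniform $k$-sets by a uniformly chosen shortest sequence of swaps. Given its length, each consecutive pair is a uniform pair differing by one swap. So for independent $S,S'$, the quantity $\E|\tau_S-\tau_{S'}|$ averages at most $\varepsilon$. Jensen's inequality gives \eqref{eq:center}.

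\emph{Interpolation.} Put $f=\Delta-\bar\tau$ and
\[
\alpha_t=\avg_{|F|=t}\E\big|\E[f\mid U,X_{F^c}]\big| .
\]
Then $\alpha_0\le2$. We also have
\begin{align*}
\E[f\mid U,X_S]&=\E[\tau_S-\bar\tau\mid U,X_S],\\
\tau_{S\cup I}-\tau_S&=\E[f\mid U,X_{S\cup I}]+\E[\bar\tau-\tau_S\mid U,X_{S\cup I}].
\end{align*}
By \eqref{eq:center}, these give $\alpha_{s+n}\le\varepsilon$ and $T\le\alpha_s+\varepsilon$.

Code the covariates by $\pm1$ and let $g_U(x)=2^d\chi_{[d]}(x)\,\E[f\mathbf 1\{X=x\}\mid U]$. By \eqref{eq:twist}, $\alpha_t=\E\,a_t(g_U)$. Applying Theorem~\ref{thm:interp} for each value of $U$ and taking expectations,
\[
T\le12\cdot8^s\binom{s+j}s^{-1/2}+\left(9\binom{K_nj}n+1\right)\varepsilon .
\]
Since $\binom{s+j}s\ge(j/s)^s$, this proves \eqref{eq:explicit}.

\emph{Choice of parameters.} For the upper bound in Theorem~\ref{thm:sharp}, we may assume $k\ge K_n$, since $T\le1$. Take $s=r$ and
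\[
j=\min\big\{\lfloor k/K_n\rfloor,\ \lceil b^{-2/(r+2n)}\rceil\big\},
\]
where the second entry is infinite if $b=0$. Then $j^{-r/2}\le(2K_n/k)^{r/2}+b^{r/(r+2n)}$ and $j^nb\le2^nb^{r/(r+2n)}$, as required.

For the upper bound in \eqref{eq:log}, take
\[
s=\min\big\{r,\ \lfloor k/(256K_n)\rfloor,\ \lceil\log_2(2/b)\rceil\big\},\qquad j=256s .
\]
If $s=0$, the claimed bound exceeds one. Otherwise the first term of \eqref{eq:explicit} is
\[
12\cdot2^{-s}\le6b+24\cdot2^{-\min\{r,\;k/(256K_n)\}},
\]
and the second is at most $s^{n+1}b$ times a constant depending on $n$. \qed

\subsection{Lower bounds for binary covariates}

Any function $\sigma$ on a finite product set $\mathcal X$ with $|\sigma|_1\le1$ defines a population without baseline covariates by
\[
\Pb(X=x,\ \Delta=\pm1)=\sigma^\pm(x)+\frac{1-|\sigma|_1}{2|\mathcal X|},\qquad
Y^1=\frac{1+\Delta}2,\quad Y^0=\frac{1-\Delta}2 ,
\]
where $\sigma^\pm$ are the positive and negative parts of $\sigma$. In this population,
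\begin{equation}\label{eq:realize}
\E|\tau_G|=|\sigma_G|_1\qquad\text{for every }G\subseteq[d].
\end{equation}

\medskip\noindent\textbf{Theorem \ref{thm:sharp}.}
If $r=0$, take $X$ uniform and $\Delta=\chi_{[d]}(X)$. Then $B=0$ and $T=1$.

Let $r\ge1$ and $r\le M\le d$. Divide $[d]$ into $M$ blocks whose sizes differ by at most one. Let $g$ be the sum of $\chi_G$ over all unions $G$ of exactly $r$ blocks. Then $\|g\|_1\le\|g\|_2\le M^{r/2}$, so we may take $\sigma=2^{-d}M^{-r/2}\chi_{[d]}g$. By \eqref{eq:twist}, \eqref{eq:realize} and $\E|\tau_{S\setminus H}|\le\E|\tau_S|$,
\begin{equation}\label{eq:lower}
B\le2M^{-r/2}a_{r+n}(g),\qquad T\ge M^{-r/2}\big(a_r(g)-a_{r+n}(g)\big).
\end{equation}

Suppose $F$ meets exactly $t$ blocks. If $t>r$, then $D_Fg=0$. If $t\le r$, then $D_Fg$ is a sum of $\binom{M-t}{r-t}\ge1$ distinct characters, so $1\le\|D_Fg\|_1\le M^{(r-t)/2}$. In particular $a_r(g)\ge1$.

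Draw a set $F$ of size $r+n$ one element at a time. At each step, the blocks already met contain at most $(r+n)d/M$ undrawn elements, out of at least $k+1\ge d/(r+n)$. So the next element falls in such a block with probability at most $(r+n)^2/M$. To meet exactly $t$ blocks, this must happen $r+n-t$ times. Hence
\[
a_{r+n}(g)\le\sum_{t=1}^r2^{r+n}\left(\frac{(r+n)^2}M\right)^{r+n-t}M^{(r-t)/2}\le C_0M^{-n},
\]
where $C_0\ge1$ depends only on $r$ and $n$.

For $M=d$ we have $a_{r+n}(g)=0$, so \eqref{eq:lower} gives $\omega_2(0)\ge d^{-r/2}\ge((r+2)k)^{-r/2}$. For $b>0$, let
\[
M=\big\lceil\max\{r,2C_0\}\,b^{-2/(r+2n)}\big\rceil .
\]
If $M\le d$, then \eqref{eq:lower} gives $B\le b$ and $T\ge M^{-r/2}/2$. If $M>d$, then $\omega_2(b)\ge d^{-r/2}\ge M^{-r/2}$. In both cases $\omega_2(b)$ is at least a constant times $b^{r/(r+2n)}$. Averaging the two lower bounds completes the proof. \qed

\medskip\noindent\textbf{Proposition \ref{prop:single} and the lower bound in \eqref{eq:log}.}
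We use secret sharing from a random linear code, as in \cite{chen}. Let $Z$ be uniform on $\mathbb F_2^{k+1}$ and fix $h_0\ne0$ in that space. Given vectors $h_1,\dots,h_d$, set $X_i=\langle h_i,Z\rangle$ and $\Delta=(-1)^{\langle h_0,Z\rangle}$. Then $\tau_G=\Delta$ if $h_0$ lies in the span of $\{h_i:i\in G\}$, and $\tau_G=0$ otherwise.

Choose $h_1,\dots,h_d$ independently and uniformly. Fix a design and some $i\in I$. The vectors indexed by $S\cup\{i\}$ form a basis with probability $\prod_{l=1}^{k+1}(1-2^{-l})>0.288$. Given this, the coordinate vector of $h_0$ is uniform among nonzero vectors, so its $i$th entry is nonzero with probability more than $1/2$. On this event $B(S)=0$ and $T(S,I)=1$. As $0.144>1/7$, some choice of the vectors has this property for at least one seventh of the designs.

Multiplying $\Delta$ by $b$ in this population gives $B\le b$ and $T\ge b/7$. \qed

\subsection{Proof of Theorem \ref{thm:three}}

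\emph{Construction.} Let $\mathcal X=\{0,1,2\}^d$, with Hamming distance $\operatorname{dist}$. Put
\[
R=\left\lfloor\frac{2(d+1)}5\right\rfloor,\qquad
\rho=\frac1{2^R\binom dR},\qquad
p(w)=\binom{w-R}r ,
\]
where $p$ is regarded as a polynomial of degree $r$ in $w$. Let $(Z_z)_{z\in\mathcal X}$ be independent, each equal to $1$ or $-1$ with probability $\rho/2$ apiece and to zero otherwise. Define
\[
g(x)=\sum_{z\in\mathcal X}Z_z\,(-1/2)^{\operatorname{dist}(x,z)}\,p(\operatorname{dist}(x,z)).
\]

\emph{Marginals.} Sum one term over a single coordinate, and let $w$ be the distance on the other coordinates. One level agrees with $z$ and two do not, so apart from the factor $Z_z$ the sum is
\[
(-1/2)^wp(w)+2(-1/2)^{w+1}p(w+1)=-(-1/2)^w\big(p(w+1)-p(w)\big).
\]
Each summation therefore replaces the polynomial by minus its forward difference. The $r$th difference of $p$ is one and the next is zero. Hence $g_G=0$ whenever $|G|<d-r=k+n$, while for $|G|=k+n$,
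\begin{equation}\label{eq:marg}
g_G(x_G)=(-1)^r\sum_{z\in\mathcal X}Z_z\,(-1/2)^{\operatorname{dist}(x_G,z_G)} .
\end{equation}

\emph{The surviving marginals are large.} Fix $x$. Exactly $1/\rho$ points $z$ are at distance $R$ from $x$, and each has a coefficient of absolute value at least $2^{-R}$ in \eqref{eq:marg}. With probability at least $1-1/e>5/8$, one of them has $Z_z\ne0$. Given all the $|Z_z|$, the mean absolute value of a sum with independent signs is at least the absolute value of any one term. Thus, for $|G|=k+n$,
\begin{equation}\label{eq:big}
\E|g_G|_1>\tfrac58\,3^{d-r}\,2^{-R}.
\end{equation}

\emph{The function itself is not much larger.} The choice of $R$ gives $\binom d{w-1}\le\frac23\binom dw$ for $w\le R$, and $\binom d{w+1}\le\frac32\binom dw$ for $w\ge R$. There are $2^w\binom dw$ points at distance $w$ from $x$. We bound the near terms of $g(x)$ in $L^1$ and the far terms in $L^2$, the usual splitting for sums of independent variables \cite{js}.

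Since $|p(R-i)|=\binom{i+r-1}r$ for $i\ge1$, the terms at distance less than $R$ have total expected absolute value
\[
\rho\sum_{w<R}\binom dw|p(w)|\le2^{-R}\sum_{i\ge1}\left(\frac23\right)^i\binom{i+r-1}r=2\cdot3^r\,2^{-R}.
\]
The remaining terms are independent and centered, with total variance
\[
\rho\sum_{w\ge R}\binom dw2^{-w}p(w)^2
\le4^{-R}\sum_{i\ge0}\left(\frac34\right)^i\binom ir^2
\le4^{-R}\left(\sum_{i\ge0}\left(\frac78\right)^i\binom ir\right)^2
=\big(8\cdot7^r\,2^{-R}\big)^2 .
\]
Adding the two contributions and summing over $x$,
\begin{equation}\label{eq:small}
\E|g|_1\le10\cdot7^r\,3^d\,2^{-R}.
\end{equation}

\emph{The case $L=1$.} By \eqref{eq:big} and \eqref{eq:small}, the random variable $\avg_{|G|=k+n}|g_G|_1-c_r|g|_1$ has positive mean. Fix a realization at which it is positive. Then $g\ne0$, and we take the population defined by $\sigma=g/|g|_1$.

By \eqref{eq:realize}, $\tau_S=0$ for all $|S|\le k$. Since $\Delta\in\{\pm1\}$, it is a fair sign independent of $X_S$, and it determines $(Y^0,Y^1)$. Writing $t_G=|\sigma_G|_1$, we also have $T=\avg_{|G|=k+n}t_G\ge c_r$.

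\emph{General $L$.} Given $\Delta$, draw $L$ independent copies of $X$ from the population just constructed. Permute the coordinates of copy $l$ by a fixed permutation $\pi_l$, and let the new $i$th covariate list the $i$th entries of all copies. It has $3^L$ levels, and any $k$ of the new covariates are still independent of $\Delta$. The first copy alone gives $T\ge c_r$.

Because $\Delta$ is a fair sign, $\E|\tau_G|$ is the total variation distance between the laws of $X_G$ given $\Delta=1$ and given $\Delta=-1$. If two laws $\mu,\nu$ are at distance $t$, their affinity $\sum_x\sqrt{\mu(x)\nu(x)}$ lies between $1-t$ and $\sqrt{1-t^2}$. Affinity is multiplicative over independent copies. So the new population has
\[
T\ge1-\avg_{|G|=k+n}\ \prod_{l=1}^L\sqrt{1-t_{\pi_l(G)}^2}\,.
\]
If the permutations are independent and uniform, the product has mean
\[
\Big(\avg_{|G|=k+n}\sqrt{1-t_G^2}\Big)^L\le(1-c_r^2)^{L/2},
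\]
since $\sqrt{1-t^2}$ is concave and decreasing on $[0,1]$. Some choice of permutations therefore gives $T\ge1-(1-c_r^2)^{L/2}$. \qed

\end{document}
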